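# What is left out: a study of push-or-skip memories over long horizons

Claude

*Autonomous unpublished manuscript*

## Abstract

An O$k$ memory is a buffer of $k$ observations into which an agent may push the current observation, or not. It was designed so that an agent could keep important observations for longer. In this paper, we ask how many slots it needs for near-optimal behaviour as the horizon $T$ grows. The answer depends on a second use of the skip action: by choosing which unimportant observations to leave out, the agent can write down information that no single observation contains. For tasks that require tracking a finite-state machine driven by random observations, we give a complete classification. The number of slots is $\Theta(1)$, $\Theta(\log T)$, or $\Theta(T)$, and the case is decidable in polynomial time. In general partially observable problems, every rate $T^{\alpha+o(1)}$ with $0<\alpha<1$ occurs. However, an arbitrarily small probability of a visible stall brings every problem down to $O(\log T)$ slots. Finally, for telling two coins apart, $k$ slots are worth $k-O(1)$ freely writable bits.

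## 1 Introduction

Agents in partially observable environments need memory. Toro Icarte et al. (2020) studied agents that control an external memory and otherwise follow a memoryless policy. They compared $k$ writable bits (B$k$) and a window of the last $k$ observations (K$k$) with a new memory, O$k$, in which the agent decides whether each observation enters the window. O$k$ performed well in their experiments. Yet their expressiveness result (their Appendix A.4) gives O$k$ and K$k$ the same guarantee: both suffice when the belief state depends only on the last $k$ observations. Its proof never uses the skip action.

In this paper, we study what that action adds. One might expect O$k$ to work only when a few past observations contain everything that matters, since it can store nothing but real observations. We show that it can do much more. A buffer of $O(\log T)$ slots can maintain the parity of $T$ random bits, although the parity depends on every one of them. On the other hand, following a random walk on three positions takes $\Omega(T)$ slots.

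Our main result, Theorem 4.1, explains this difference and classifies all tasks of this kind. Section 5 then treats noisy tasks, control, and the accumulation of evidence. All lower bounds allow randomized policies. The results concern which policies a memory can represent; we make no claims about learning them.

## 2 Preliminaries

We consider finite *Partially Observable Markov Decision Processes (POMDPs)* with observation set $O$, action set $A$, and rewards in $[0,1]$. A *history-based* policy sees all past observations and actions. For an integer *horizon* $T\ge2$, let $\gamma=1-1/T$. The *value* of a policy is $(1-\gamma)\,\mathbb E\sum_{t\ge 0}\gamma^t r_t$. A policy is *$\varepsilon$-optimal* if its value is within $\varepsilon$ of the best history-based value.

A *memoryless* policy sees only the current observation $o_t$ and memory state $m_t$. It chooses an action and a memory update, possibly at random. With an *O$k$ memory*, the update is to *push* or *skip* $o_t$. We call the word formed by all pushed observations the *stream*. The memory state consists of the last $k$ letters of the stream, or the whole stream if it is shorter. A *K$k$ memory* always pushes. A *B$k$ memory* holds $k$ bits that can be overwritten freely.

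Let $k_{\rm O}(T,\varepsilon)$ be the least $k\ge1$ for which some memoryless policy over O$k$ is $\varepsilon$-optimal, and define $k_{\rm K}$ likewise. Extra slots can always be ignored. A deterministic optimal policy is a function of past observations, so
$$k_{\rm O}(T,\varepsilon)\le k_{\rm K}(T,\varepsilon)\le\lceil T\ln(1/\varepsilon)\rceil. \tag{1}$$
Asymptotics in $T$ keep the POMDP and $\varepsilon$ fixed.

## 3 Related Work

Windows are near-optimal under filter stability (Kara and Yüksel, 2022). Without such assumptions, Chatterjee et al. (2022) proved that finite-state controllers are near-optimal for long-run average reward, and showed that bounded windows need not be. Thus B$k$ needs only $O(1)$ bits in every POMDP. Neither result determines what happens when the agent selects the contents of the window.

Later work on selective buffers has focused on learning. Demir (2023) trains push and skip actions with intrinsic rewards. Nangue Tasse et al. (2025) let the agent choose which slot to evict. They define the least sufficient buffer size and bound it by the Markov order of the environment, which is infinite in all our examples. We know of no earlier classification of the size of push-or-skip buffers.

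The closest idea is due to Geiger et al. (2021). In a two-armed bandit, their agent encodes information in a window through its own actions. They obtain doubly exponentially small error, using a conjecture on Gray codes for necklaces. An O$k$ memory stores no actions, and our constructions do not use actions to write. The benchmark for unrestricted finite memory is due to Hellman and Cover (1970).

We borrow the stability congruence from Culik et al. (2002), and local automata and markers from symbolic dynamics (see Béal et al., 2010). Recovering a state from a synchronizing word in a random stream is studied by Travers and Crutchfield (2011). Windows over a filtered word also appear in phonology (Heinz et al., 2011). Ganardi et al. (2017) study a constant, logarithmic, or linear trichotomy for a different resource: the unrestricted memory needed to test whether a sliding window lies in a regular language.

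## 4 Agents That Track a Machine

We begin with an example.

**Example 4.1 (the toggle).** A button switches a force on and off, as in the gravity domain of Toro Icarte et al., but someone else operates it. At each step the agent observes `press` or `wait`, with equal probability. The force is initially on, and the agent is rewarded for reporting its state.

Pushing everything fails, because presses that leave the window are lost. Pushing only the presses also fails, because the buffer stops changing after $k$ of them. Now suppose that the agent pushes every `press`, and pushes a `wait` only when the force is on. Each `wait` in the buffer is then a checkpoint: the force was on at that point, and all later presses are visible. The probability that a full buffer has no checkpoint at some time up to $t$ is at most $t\,2^{-\lfloor k/2\rfloor}$. Hence $O(\log T)$ slots suffice.

**Definition 4.1 (tracking tasks).** A *tracking task* consists of a complete deterministic automaton with finite state set $Q$, alphabet $O$ with $|O|\ge2$, and initial state $q_0$, together with labels $\ell:Q\times O\to A$. Observations are i.i.d. with full support, and $q_{t+1}=q_t\cdot o_t$. The reward is 1 if $a_t=\ell(q_t,o_t)$ and 0 otherwise. Without loss of generality the machine is minimal: all states are reachable, and any two produce different labels on some input.

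**Definition 4.2 (idle letters and local automata).** A letter $o$ is *idle* at a state $x$ if $x\cdot o=x$. A word is *active from* $x$ if, when read from $x$, none of its letters is idle where it is read. An automaton is *local* if there is a $j$ such that every word of length $j$ that is active from two states takes both to the same state.

These notions settle when a buffer can be exactly optimal.

**Proposition 4.1.** *A tracking task has an error-free memoryless policy over some O$k$ if and only if its automaton is local.*

For near-optimal behaviour, confusing two states is harmless if future observations will merge them. Write $q\approx q'$ if for every word $u$ there is a word $v$ with $q\cdot uv=q'\cdot uv$. This is an equivalence relation preserved by transitions (Culik et al., 2002), so its classes $[q]$ form an automaton.

**Definition 4.3 (the core).** The *core* of a tracking task is the union of the bottom strongly connected components of $Q/{\approx}$. We call these its *components*. A component *has an idle letter* if some letter is idle at one of its classes.

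**Theorem 4.1.** *For every tracking task there is an $\varepsilon_0>0$ such that, for all $0<\varepsilon\le\varepsilon_0$:*

1. *If the core is local, then $k_{\rm O}(T,\varepsilon)=\Theta(1)$.*
2. *If the core is not local but every component has an idle letter, then $k_{\rm O}(T,\varepsilon)=\Theta(\log T)$.*
3. *If some component has no idle letter, then $k_{\rm O}(T,\varepsilon)=\Theta(T)$.*

*In comparison, $k_{\rm K}(T,\varepsilon)=\Theta(1)$ if the core is a single class, and $\Theta(T)$ otherwise. Exactly one of the three cases applies, and it can be identified in polynomial time.*

The classification does not depend on the observation probabilities. Each case occurs with at most three states, so two writable bits solve all of the following tasks.

| Task | Core | K$k$ | O$k$ |
|---|---|---|---|
| Repeat the first observed bit forever | two absorbing classes | $\Theta(T)$ | $\Theta(1)$ |
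| The toggle | two classes, `wait` is idle | $\Theta(T)$ | $\Theta(\log T)$ |
| Report a sum of $\pm1$ steps modulo 3 | three classes, no idle letter | $\Theta(T)$ | $\Theta(T)$ |

For the lower bounds, we show that a good policy must, with high probability, know the class at all of the first $T$ steps. It can therefore skip only idle letters. For the upper bounds, we designate certain words as checkpoints. The agent skips idle letters to spoil any checkpoint that would announce the wrong class. It does so rarely enough that the recent observations, which identify the state within the class, are usually intact. The proofs are in Appendix A.

## 5 Buffers in General POMDPs

### 5.1 How to Write When Every Skip Is Risky

In a tracking task, the agent knows whether a letter is idle. In the next example it only has evidence.

**Example 5.1 (the tally task).** Fix $0<\alpha<1$. The hidden state consists of a bit $g$, initially 0, and the type $y\in\{\text{dry},\text{live}\}$ of the current *round*, initially uniform. At each step the agent observes a *tick* with probability $1/2$ if the round is dry, and with probability $\sigma=2^{-1/\alpha}$ if it is live. A tick flips $g$ only in a live round. Otherwise the agent observes one of two *end symbols*, which reveals $y$. It then receives reward 1 if it reports $g$ correctly, and 0 if not. After an end symbol, $g$ flips and a new round begins with an independent uniform type. Ticks always give reward 1.

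A history-based policy never errs here. A buffer policy can write by shortening very long rounds, which are probably dry. Waiting for longer rounds makes writing safer but less frequent, and this trade-off sets the buffer size.

**Theorem 5.1.** *In the tally task, for $0<\varepsilon\le1/480$, $k_{\rm O}(T,\varepsilon)$ is $\Omega(T^\alpha)$ and $O(T^\alpha\log^2T)$.*

Thus every exponent between 0 and 1 arises from a single transition diagram. The proof is in Appendix B.

### 5.2 How to Run Any Controller

Given a POMDP $\mathcal P$ and $0<\eta<1$, let $\mathcal P^\eta$ be the POMDP in which each step is independently a *stall* with probability $\eta$. During a stall, the agent sees a new symbol $\square$, its action is ignored, the reward is 0, and $\mathcal P$ does not advance.

**Theorem 5.2.** *For every $\mathcal P$, $\eta$, and $\varepsilon>0$, the POMDP $\mathcal P^\eta$ has $k_{\rm O}(T,\varepsilon)=O(\log T)$. For some $\mathcal P$ and all small $\varepsilon$, this is tight and $k_{\rm K}(T,\varepsilon)=\Theta(T)$.*

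Stalls say nothing about the hidden state, but the agent can encode a controller's state in the spacing of the stalls it keeps. The proof is in Appendix C.

### 5.3 How to Accumulate Evidence

We now ask how much a buffer can hold when skipping costs only time. In the *coin task*, a hidden bit $b$ is drawn uniformly once. Observations are i.i.d. Bernoulli$(p_b)$, where $0<p_0<p_1<1$, and the agent guesses $b$ at every step. Let $e_{\rm O}(k)$ be the infimum of the expected long-run fraction of wrong guesses over memoryless policies for O$k$.

**Theorem 5.3.** *As $k\to\infty$, $e_{\rm O}(k)=\exp(-\Theta(2^k))$.*

The corresponding error is $\exp(-\Theta(k))$ for K$k$, which sees $k+1$ samples. For B$k$ it is $\exp(-\Theta(2^k))$ (Hellman and Cover, 1970). So $k$ slots of real coin flips match $k-O(1)$ writable bits. Our policy, given in Appendix D, takes time doubly exponential in $k$ to approach this error.

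### 5.4 Summary: What Skipping Provides

Observations that can safely be omitted give the agent a way to write. This has an unexpected consequence for the design of environments: removing uninformative observations can be very costly. The sum modulo 3 needs $O(\log T)$ slots when stalls are visible, and $\Omega(T)$ slots when they are filtered out.

## 6 Concluding Remarks

We determined the growth rate of O$k$ memories for every tracking task, and showed that general POMDPs have a continuum of rates. Our constants depend on the task and can be large. It remains open whether reinforcement learning finds checkpoint policies like the one in Example 4.1, and how the classification changes when the agent may also choose which slot to evict.

## Appendix A: Formal Analysis of Tracking Tasks

Let $n=|Q|$, and let $p$ be the smallest observation probability. If $q\not\approx q'$, there is a *separating word* $u$ with $q\cdot uv\ne q'\cdot uv$ for all $v$. Then $q\cdot w\not\approx q'\cdot w$ for every prefix or extension $w$ of $u$. By padding, we give every inequivalent pair a separating word of the same length $d$.

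### A.1 Exact Tracking

*Proof of Proposition 4.1.* Under an error-free policy, minimality and full support imply that no buffer occurs with two different states. Hence only idle letters are skipped. A word of length $k$ that is active from two states then produces the same buffer from both, so it takes them to the same state.

Conversely, suppose the automaton is local with length $j$. Take $k=j$ and skip exactly the idle letters. The stream is then active from $q_0$. The buffer determines the state directly if it is not full, and by locality if it is. ∎

### A.2 Lower Bounds

The first lemma also applies to the tally task.

**Lemma A.1.** *Suppose that $(o_t,z_{t+1})$ is drawn given a hidden state $z_t$, the reward depends on $(z_t,o_t,a_t)$, and the optimal value is 1. Fix an $\varepsilon$-optimal memoryless policy, and let $U(m,z)$ be one minus its value from $(m,z)$. Then, for $\theta>0$,*
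$$\Pr[\,U(m_t,z_t)\ge\theta\text{ for some }t\le T\,]\le4\varepsilon/\theta .$$

*Proof.* Losses are nonnegative, so $\gamma^tU(m_t,z_t)$ is a nonnegative supermartingale. Its initial mean is at most $\varepsilon$. Apply the maximal inequality and $\gamma^T\ge1/4$. ∎

**Lemma A.2.** *Let $\theta=(p/2)^{d+n}/(2n)$. For every $\varepsilon$-optimal memoryless policy in a tracking task, there is a map $\varphi$ from memory states to classes such that the event*
$$G=\{\varphi(m_t)=[q_t]\text{ for all }t\le T\}$$
*has probability at least $1-4\varepsilon/\theta$.*

*Proof.* Let $q\not\approx q'$. Run the policy from $(m,q)$ and $(m,q')$ with the same observations and random choices. The actions agree, so one run errs whenever the labels differ.

With probability at least $p^d$, the input starts with a separating word. The states then remain distinct. By minimality, each later block of $n$ steps contains differing labels with probability at least $p^n$. Therefore
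$$U(m,q)+U(m,q')\ \ge\ (1-\gamma)\,p^{d+n}\sum_{i\ge1}\gamma^{d+in}\ \ge\ 2\theta .$$
So all states $q$ with $U(m,q)<\theta$ lie in one class. Let $\varphi(m)$ be that class, or any class if there are no such states, and apply Lemma A.1. ∎

**Lemma A.3.** *The lower bounds of Theorem 4.1 hold with $\varepsilon_0=\theta p^{n+d}/16$.*

*Proof.* We have $\Pr[G^c]\le p^{n+d}/4$. On $G$, every letter before time $T$ that changes the class is pushed. So $G$ fails if, before time $T$, the input spells from a class $x$ an active word $w$ of length $k$ with $\varphi(w)\ne x\cdot w$.

*Case 3.* A component with no idle letter contains two classes $x\ne x'$, and all words are active from both. For a random input word $W$ of length $k$, we have $\Pr[x\cdot W\ne x'\cdot W]\ge p^d$. Hence one of the two classes, say $x$, satisfies $\Pr[\varphi(W)\ne x\cdot W]\ge p^d/2$. Some word of length less than $n$ leads from $[q_0]$ to $x$. If $n+k\le T$, it follows that $\Pr[G^c]\ge p^{n+d}/2$, a contradiction.

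For K$k$, every letter is pushed, so the same argument applies to any two classes of the core.

*Case 2.* Since the core is not local, some word $w$ of length $k$ is active from two core classes and takes them to different classes. For one of them, say $x$, we have $\varphi(w)\ne x\cdot w$. With probability at least $p^n$, the class at time $n$ lies in the component of $x$. Each later block of $n+k$ steps then leads to $x$ and spells $w$ with conditional probability at least $p^{n+k}$. Thus
$$\Pr[G^c]\ge p^n\Big(1-(1-p^{n+k})^{\lfloor (T-n)/(n+k)\rfloor}\Big).$$
If $k\le\ln T/(2\ln(1/p))$, the right side tends to $p^n$, a contradiction for large $T$. ∎

### A.3 Checkpoint Codes

In each checkpoint construction, we first describe an *ideal agent* that sees the whole stream. We then show that a buffer policy can imitate it. Given $0<\delta<1$, put $H=\lceil T\ln(1/\delta)\rceil$.

**Lemma A.4.**

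*(a) If two agents behave identically before time $H$ except with probability $\delta'$, their values differ by at most $\delta+\delta'$.*

*(b) Divide time into blocks of $B$ steps, each of which succeeds with conditional probability at least $\beta$. Let $r=\lceil\ln(H/\delta)/\beta\rceil$. Except with probability $\delta$, every interval of $(r+1)B$ steps before time $H$ contains a successful block.*

*Proof.* Part (a) follows from $\gamma^H\le\delta$. For (b), such an interval contains $r$ whole blocks, and $H(1-\beta)^r\le\delta$. ∎

**Lemma A.5.** *Consider a disjoint union of strongly connected complete automata over $O$, each with an idle letter.*

*(a) There is a word $u$, containing two different letters, such that no word containing $u$ is active from any state.*

*(b) Let $c_1,\dots,c_h$ begin with $u$ and have distinct prime lengths, and let $j\ge2\max_i|c_i|$. Every factor of length $j$ of $c_i^\infty$ contains $u$, and determines both $i$ and its own position modulo $|c_i|$.*

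*Proof.* (a) Treat the states one at a time. For each, extend the current word so that the run from that state reaches a state with an idle letter and reads that letter. Finally append two different letters.

(b) The factor contains a copy of $c_i$. By the theorem of Fine and Wilf (1965), a word with coprime periods $a,a'$ and length at least $a+a'$ is constant. So the factor determines $i$. A nonconstant word of prime length has distinct rotations, so the factor determines its position. ∎

Assume from now on that every component of the core has an idle letter. Apply Lemma A.5 to the core, with one word $c_i$ for each component that consists of a single class. Replace that component by a cycle that spells $c_i$, with all other transitions idle. Call the resulting automaton $X$.

The natural map from $X$ to the core commutes with transitions, so skipping a letter that is idle in $X$ preserves the class. Every state of $X$ has a non-idle letter, and every component of $X$ has an idle letter. If the core is local, so is $X$: by Lemma A.5, a long word that is active on a new cycle is active nowhere else and determines its endpoint.

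A *code* consists of a partial deterministic automaton $D$, a map $\chi:D\to X$ that commutes with the defined transitions, and a length $j$. Call a word *legal* if it labels a path in $D$. We require:

- **(C1)** All paths labelled by a legal word $w$ of length $j$ end at the same state $e(w)$.
- **(C2)** If such a word $w$ is active from $x\in X$, then $x\cdot w=\chi(e(w))$.

*In case 1*, let $D$ be $X$ with its idle transitions deleted, and let $\chi$ be the identity. Both conditions follow from locality.

*In case 2*, apply Lemma A.5 again, now to $X$, to get a word $u$. In component $i$ of $X$, choose a state $\xi_i$ with an idle letter. Form a new word $c_i$ by reading $u$ from $\xi_i$, returning to $\xi_i$, and padding with that idle letter so that the lengths are distinct primes. Let $D$ consist of disjoint cycles spelling these words, with no other transitions. Let $\chi$ send the position after a prefix $v$ of $c_i$ to $\xi_i\cdot v$. Lemma A.5 gives (C1). It also shows that no legal word of length $j$ is active from any state, so (C2) holds vacuously.

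### A.4 Upper Bounds

Put $\delta=\varepsilon/6$. Choose $N$ so that $[q_N]$ is in the core with probability at least $1-\delta$. We use constants $K\ge L\ge\max(N,\,2j+|X|)$, fixed below.

The ideal agent pushes the first $N$ letters. If $[q_N]$ is not in the core, it pushes forever. Otherwise it proceeds as follows.

*Position* $s$ refers to the stream of length $s$. Let $x_N\in X$ be a fixed preimage of $[q_N]$, and obtain $x_s$ for $s>N$ by reading the stream from there. Let $\lambda_s$ be the length of the longest legal suffix at position $s$. If $\lambda_s\ge j$, the position *announces* $\chi(e(w))$, where $w$ consists of its last $j$ letters. It is a *checkpoint* if $\lambda_s\ge L+j$.

A position $s$ is *guarded* if either of the following holds:

- **(G1)** $L\le\lambda_s<L+j$ and its announcement differs from $x_s$.
- **(G2)** We are in case 1, $s\ge K$, and none of $s-K+1,\dots,s$ is a checkpoint.

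At a guarded position, the agent skips the letters that are idle at $x_s$. It pushes in every other situation.

**Lemma A.6.** *Every checkpoint $s$ announces $x_s$. In case 1, the first checkpoint and all gaps between checkpoints are at most $K+L+j$. In both cases, the expected number of skips in the first $t$ steps is at most*
$$\frac1p\left[j\Big(\frac{t}{L-j}+1\Big)+(L+j)\Big(\frac tK+1\Big)\right].$$

*Proof.* Suppose $\lambda_s>j$. By (C1), the longest legal suffix at $s-1$ ends at a state of $D$ from which the latest letter can be read. Hence $\lambda_s=\lambda_{s-1}+1$, and the announcement at $s$ is obtained from the previous one by reading that letter.

A checkpoint is therefore preceded by consecutive positions at which $\lambda$ rises from $j$ in steps of one. Once an announcement in this rise is correct, all later ones are. If the announcements with $\lambda=L,\dots,L+j-1$ are all wrong, then those $j$ positions are guarded. The letters pushed there form a legal word that is active from the true state. By (C2), the announcement at $\lambda=L+j$ is correct.

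The same observation shows that positions with $\lambda=L$ are at least $L-j$ apart. Each accounts for at most $j$ positions satisfying (G1).

In case 1, any $L+j$ consecutive guarded positions produce an active word of that length, and hence a checkpoint. So (G2) holds in runs of at most $L+j$ positions, each preceded by $K$ positions where it fails. This bounds the gaps.

Finally, every state of $X$ has a non-idle letter, so a guarded position causes at most $1/p$ skips in conditional expectation. ∎

**Lemma A.7.** *We have $k_{\rm O}(T,\varepsilon)=O(1)$ in case 1 and $k_{\rm O}(T,\varepsilon)=O(\log T)$ in case 2.*

*Proof. Choosing actions.* Under random input, a pair of states almost surely enters a bottom component of the pair automaton. If such a component contains an equivalent pair, it meets the diagonal and so lies in it. We can therefore fix $J$ such that, for a random input word $w$ of length $J$,
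$$\Pr[\,q\cdot w\approx q'\cdot w\text{ and }q\cdot w\ne q'\cdot w\text{ for some }q,q'\,]\le\delta. \tag{2}$$

The ideal agent knows $[q_t]$, since skipped letters do not change the class. Let $w$ be its last $J$ pushed letters. It picks a state $q$ with $[q\cdot w]=[q_t]$ and answers $\ell(q\cdot w,o_t)$, acting arbitrarily if there is no such state. If $t\ge J$ and none of the last $J$ observations was skipped, it can err only in the event in (2).

Choose $L$, and then $K$, so that the bound in Lemma A.6 is at most $\delta t/J+O(1)$. The expected number of errors in the first $t$ steps is then at most $2\delta t+O(1)$. Summation by parts shows that the ideal agent has value at least $1-2\delta-O(1/T)$.

*Imitation.* A buffer that is not full contains the whole stream. Given a full buffer, the policy looks for the last legal factor of length $L+j$. Suppose $[q_N]$ is in the core and such a factor is present. It ends at the latest checkpoint, whose announcement and subsequent letters give $x_s$. The conditions (G1) and (G2) and the action can then be computed from the buffer, provided $k\ge J$.

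In case 1, such a factor is always present in a full buffer of size $k=K+2(L+j)+J$.

In case 2, consider the following input from any position $s\ge N$ with $x_s$ in component $i$:

1. a word of length $j$ that is active from $x_s$;
2. a word of length less than $|X|$ leading to $\xi_i$;
3. the first $L+j$ letters of $c_i^\infty$.

The first word is pushed and leaves $\lambda<j$, because it is not legal. Then $\lambda<2j+|X|\le L$ until $j$ letters of $c_i^\infty$ have been pushed. From that point the announcements are correct. So nothing is skipped, and the input ends at a checkpoint.

Thus, from time $N$ on, each block of $B=2j+|X|+L$ steps creates a checkpoint with conditional probability at least $p^B$. Apply Lemma A.4(b) and take
$$k=N+(r+1)B+L+j+J=O(\log T).$$
Except with probability $\delta$, every full buffer before time $H$ contains the required factor.

In both cases, imitation fails before time $H$ with probability at most $2\delta$. By Lemma A.4(a), the policy loses at most $5\delta+O(1/T)$, which is at most $\varepsilon$ for large $T$. ∎

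*Proof of Theorem 4.1.* The bounds on $k_{\rm O}$, and the linear bounds on $k_{\rm K}$, follow from (1) and Lemmas A.3 and A.7. If the core is a single class, any two states merge almost surely. Reading a long enough constant window from $q_0$ then gives $q_t$ with probability at least $1-\varepsilon$, so $k_{\rm K}=O(1)$.

Cases 1 and 3 are disjoint: in a component with no idle letter, the extensions of a separating word violate locality. The relation $\approx$ is computed by reachability in the pair automaton. To test locality, form the graph on pairs of distinct core classes, with an edge for each letter that is idle at neither class and keeps them distinct. The core is local exactly when this graph is acyclic. ∎

## Appendix B: The Tally Task

**Lemma B.1.** *For every $\varepsilon>0$, $k_{\rm O}(T,\varepsilon)=O(T^\alpha\log^2T)$.*

*Proof.* Put $\delta=\varepsilon/3$ and $J=\lceil\alpha\log_2(H/\delta)\rceil$. Except with probability $H\sigma^J\le\delta$, no live round that starts before time $H$ has more than $J$ ticks. Call this event $E$.

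The ideal agent computes $g$ from the stream as though nothing had been skipped. It pushes everything, except the ticks after the $J$-th in a round that it believes began with $g=1$. On $E$ it skips only dry ticks, so it makes no error before time $H$.

On $E$, any $J+1$ consecutive ticks pushed before time $H$ belong to a dry round in which $g=0$. A buffer that contains such a run therefore determines the agent's behaviour.

From any hidden state, one or two end symbols can start a round with $g=0$. So a block of $J+3$ steps contains the start of a dry round with $g=0$, and its first $J+1$ ticks, with conditional probability at least $2^{-J-4}$. By Lemma A.4, a buffer of size $O(J2^J\ln(H/\delta))=O(T^\alpha\log^2T)$ loses at most $3\delta$. ∎

**Lemma B.2.** *For $0<\varepsilon\le1/480$, $k_{\rm O}(T,\varepsilon)=\Omega(T^\alpha)$.*

*Proof.* Fix an $\varepsilon$-optimal policy over O$k$. We may assume that $k$ exceeds any given constant.

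Two runs that differ only in the initial $g$ have the same observations and opposite correct answers. Each step is an end symbol with probability at least $1/2$, so $U(m,y,0)+U(m,y,1)\ge1/2$. Lemma A.1 with $\theta=1/4$ gives a map $\varphi$ for which
$$G=\{\varphi(m_t,y_t)=g_t\text{ for all }t\le T\}$$
satisfies $\Pr[G^c]\le16\varepsilon\le1/30$.

On $G$, no step before $T$ that flips $g$ and preserves $y$ is skipped. In particular, no live tick is skipped. The first skipped end symbol preserves $y$ with probability $1/2$. Hence an end symbol is skipped before $T$ with probability at most $2\Pr[G^c]$.

Let $J=\lceil\log_2(10k)\rceil\le k$. Call the first $J$ ticks of a round *early*, and call the round *marked* if an early tick is skipped. Condition on everything before a round, so that its type is uniform. The probability that the first skip occurs at its $h$-th tick is $2^{-h}f_h$ if it is dry and $\sigma^hf_h$ if it is live. Here $f_h$ depends only on the policy and the initial buffer. So a marked round is live with conditional probability at least $\beta=(2\sigma)^J/2$.

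Let $Z$ count the marked rounds up to and including the first marked live round. Summing over rounds gives $\beta\,\mathbb EZ\le1$.

Consider the intervals $[ik,(i+1)k)$ for $1\le i\le r=\lfloor T/k\rfloor-1$. If $r<1$, we are done. On $G$, at most $Z$ rounds have an early tick skipped before $T$, and the early ticks of a round meet at most two intervals. Hence there is an interval $I$ with
$$\Pr[\,G\text{, and an early tick is skipped in }I\,]\le\frac{2}{\beta r}.$$
The probability that $I$ contains a tick that is not early is at most $k2^{-J}\le1/10$.

If $G$ holds and nothing in $I$ is skipped, then $\varphi$ recovers the final $g$ from the observations in $I$ and the final type. Given the type at the start of $I$, these data and the flips during $I$ are independent of $g$ at the start of $I$. The chain $(y_t,g_t)$ is irreducible, aperiodic, and symmetric under flipping $g$. Since $I$ starts at time at least $k$, that bit is nearly uniform given the type. For large $k$, this last possibility therefore has probability at most $3/5$.

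These possibilities cover all outcomes, so
$$1\le3\Pr[G^c]+\frac2{\beta r}+\frac1{10}+\frac35 .$$
Thus $r\le10/\beta\le20(20k)^{1/\alpha-1}$, and $T\le k(r+2)=O(k^{1/\alpha})$. ∎

Together, the two lemmas prove Theorem 5.1.

## Appendix C: POMDPs with Stalls

We use two published facts. In every finite POMDP, the optimal value converges as $\gamma\to1$ to the optimal expected liminf average reward $v_\infty$ (Rosenberg et al., 2002; Venel and Ziliotto, 2016). For every $\delta>0$, some deterministic finite-state controller has expected liminf average reward at least $v_\infty-\delta$ (Chatterjee et al., 2022). By Abel summation and Fatou's lemma, this controller is $2\delta$-optimal for all $\gamma$ close to 1.

*Proof of Theorem 5.2.* Summing over the geometric number of stalls before each ordinary step turns the Bellman equation of $\mathcal P^\eta$ into that of $\mathcal P$ with discount
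$$\gamma'=\frac{\gamma(1-\eta)}{1-\gamma\eta}.$$
Values are multiplied by $1-\eta$. Since $\gamma'\to1$, the controller above, run so that it ignores stalls, is $2\delta$-optimal in $\mathcal P^\eta$ for large $T$. Take $\delta=\varepsilon/4$ and number its states $1,\dots,n$.

The ideal agent runs this controller and pushes every ordinary observation. Let $h$ count the ordinary observations since the last pushed $\square$, or since the start if there is none. The agent pushes a $\square$ in exactly two situations:

- *Opening:* $h>n$.
- *Closing:* the last pushed $\square$ was an opening, and $h$ equals the controller's state at that opening.

Suppose two successive $\square$ symbols in the stream enclose $h\le n$ ordinary observations. Then the second is a closing, and the controller was in state $h$ at the first. Since the controller is deterministic, this factor and the letters after it determine all later decisions.

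From any situation, such a factor is produced by $n+1$ ordinary steps, a stall, $c$ ordinary steps, and a stall, where $c$ is the controller's state at the first stall. This takes at most $2n+3$ steps and has conditional probability at least $\eta^2(1-\eta)^{2n+1}$. Lemma A.4 now gives a $4\delta$-optimal policy with $O(\log T)$ slots.

For tightness, let $\mathcal P$ have one observation, and reward the agent for reporting a bit that starts at 0 and flips at every step. Then $\mathcal P^\eta$ is a toggle in which the answers at `wait` do not matter. It needs the same buffer sizes as the toggle with a constant label at `wait`. That task falls under case 2 of Theorem 4.1. ∎

## Appendix D: The Coin Task

*Proof of Theorem 5.3.* Hellman and Cover (1970) proved that a time-invariant randomized machine with $n$ states has long-run error at least $1/(1+\Lambda^{(n-1)/2})$ in this task, where $\Lambda=p_1(1-p_0)/(p_0(1-p_1))$. The triples $(m_t,o_t,a_t)$ form such a machine with at most $2^{k+3}$ states. Hence $e_{\rm O}(k)\ge\exp(-O(2^k))$.

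For the upper bound, let $k\ge3$, and let $\sum_{i=0}^{k-1}c_iz^i$ be a primitive polynomial of degree $k-1$ over $\mathbb F_2$. Then $c_0=c_{k-1}=1$ and $\sum_ic_i=1$. For a full buffer $m$, listed from oldest to newest, put $S(m)=\sum_ic_im_i\in\mathbb F_2$. The two buffers reachable from $m$ by a push have different values of $S$. So do the two buffers from which $m$ can be reached.

The nonzero buffers with $S=0$ are the windows of a maximal-length shift-register sequence (Golomb, 1967). They form a cycle $C$ of length $2^{k-1}-1$, and exactly $2^{k-2}$ of its edges append a 1. Complementing all bits flips $S$. So the buffers with $S=1$, other than $1^k$, form a second cycle $\bar C$.

Choose $v\in C$ whose predecessor with $S=1$ is not $1^k$, and call that predecessor $\bar v\in\bar C$. Let $v'$ be the predecessor of $v$ on $C$. A *test* is a buffer of $C\setminus\{v'\}$ whose edge on $C$ appends a 1. There are $N\ge2^{k-2}-1$ tests.

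The agent can follow any chosen edge by skipping until the required bit arrives. It first spells $v$ in this way, and then acts as follows.

- At a test, it pushes whichever bit arrives. A 1 keeps it on $C$, and a 0 moves it to $\bar C$.
- At $v'$, when the bit leading to $v$ arrives, it pushes with probability $\kappa=(p_0p_1)^{N/2}$. Otherwise it skips.
- At $\bar v$, it follows the edge to $v$.
- Everywhere else, it follows its current cycle.

It guesses 1 at $v'$ and 0 elsewhere.

Given $b$, the arrivals at $v$ are renewal times, and an excursion reaches $v'$ with probability $p_b^N$. Let $p=\min(p_0,1-p_1)$. An excursion lasts at least one step, and its expected time outside $v'$ is at most $2^k/p$. A stay at $v'$ has expected length between $1/\kappa$ and $1/(\kappa p)$.

By the renewal-reward theorem, the long-run error is at most $p_0^N/(\kappa p)$ when $b=0$, and at most $\kappa2^k/(p\,p_1^N)$ when $b=1$. Both are at most
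$$\frac{2^k}{p}\Big(\frac{p_0}{p_1}\Big)^{N/2}=\exp(-\Omega(2^k)).\qquad∎$$
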